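# The Memory of a Wiring Diagram: Upper and Conditional Lower Bounds for Average-Cost Control of Switched Boolean Control Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how the wiring of a switched Boolean control network governs the time needed for infinite-horizon optimal control with average cost. General methods work on a graph with up to $N=2^n$ states. To every wiring diagram, which records the permitted arguments of the update rules and cost terms, we attach an integer $\kappa\le n$, its *memory*, computable by a minimum-cost flow. First, for integer costs, we solve the control problem exactly in expected time $2^{\kappa+w}\cdot\mathrm{poly}$. Here $w$ is at most the number of control and switching bits, and it can be much smaller if the diagram has small separators. The memory can be constant even when all $N$ states are reachable. Then we prove a converse for each individual diagram. For fixed $k$ and $\varepsilon$, every diagram with a sufficiently large polynomial number of switching modes can encode any $k$-SAT instance with $(1-\varepsilon)\kappa-O(\log n)$ variables. Under the Strong Exponential Time Hypothesis, this excludes time $2^{(1-\varepsilon)\kappa}\cdot\mathrm{poly}$ on every family of diagrams that has enough modes, is constructible in time $2^{o(\kappa)}$, and has no large gaps between successive memories. For these families the two exponents match when $w=o(\kappa)$.

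## I. Introduction

Boolean networks were introduced by Kauffman as models of gene regulation [1]. External inputs turn such a model into a Boolean control network (BCN). If a switching signal also selects among several sets of update rules, the result is a switched Boolean control network (SBCN).

Infinite-horizon optimal control (IHOC) with average cost has been approached by cycle enumeration [2], value iteration [3] and policy iteration [4]. Gao, Sun, Xiang, Qin and Lee [5] reduced it to a minimum mean cycle (MMC) problem in the graph of reachable states. With Karp's algorithm [6] they obtained time $O(zMN^2)$ for $N=2^n$ states, $M=2^m$ control values and $z$ modes. Their aim was to lower the degree of this polynomial in $N$. They left networks with hundreds of nodes as an open problem and suggested exploiting network structure.

The graph problem is now essentially settled for integer costs, since an MMC can be found in near-linear time [7]. Shortest paths with negative real weights also take almost-linear time [8]. The graph itself, however, may have $N$ vertices. On the structural side, control is NP-hard in general and tractable on trees [9], aggregation has been proposed for large networks [10], and attractor detection has been classified by the permitted update rules [11]. These results leave the following question open: *for a given wiring diagram, what should replace $N$?*

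We answer this question for networks with polynomially many modes and either few inputs or small separators. There are three contributions.

(i) We define the memory $\kappa$ of a wiring diagram and prove a min–max formula for it (Theorem 1). It measures the information that can be stored in feedback loops and in feed-forward paths of unequal length.

(ii) For integer costs, we solve IHOC in expected time $2^{\kappa+w}\cdot\mathrm{poly}$, where one may always take $2^w=zM$ (Theorem 2). Thus $2^\kappa$ replaces $N$. This holds for every diagram, with or without switching.

(iii) We show that each individual diagram with enough modes encodes satisfiability on almost $\kappa$ variables (Theorem 3). Under the Strong Exponential Time Hypothesis (SETH), the exponent $\kappa$ therefore cannot be reduced to $(1-\varepsilon)\kappa$ on any regular family of diagrams with $z\ge n^{C(\varepsilon)}$ (Theorem 4). Regularity is a constructibility and density condition, given in Definition 5. The lower bound concerns the worst choice of rules and costs on the given diagrams.

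Several earlier ideas enter the proofs. Disjoint cycles and input-rooted paths give the generic dimension of a controllable subspace [12]. Disjoint cycles also give the maximum rank of high matrix powers [13] and the maximum number of periodic points of a network [14]. These counts reappear as special values of $\kappa$. Our schedules extend the retiming of Leiserson and Saxe [15], in the generalized form that Kuehlmann and Baumgartner used to shrink state spaces in verification [16]. The dual objects resemble systems of treks [17]. The lower bound uses the two-receiver case of the greedy network code of Jaggi et al. [18], and the goal of a lower bound for every graph follows Marx [19]. To our knowledge, the invariant $\kappa$ and the two bounds in terms of it are new.

Sections II and III give the preliminaries and the problem. Section IV introduces the memory, Section V the algorithm, and Section VI the lower bound. Section VII compares the results with existing methods, Section VIII gives examples, and Section IX concludes.

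## II. Preliminaries

### A. Notations

Logarithms are to base 2. We identify $\{0,1\}$ with the field $\mathbb F_2$. The bracket $[\,\cdot\,]$ around a statement is 1 if the statement holds and 0 otherwise. The symbol $\mathrm{poly}$ denotes a polynomial in the length of the input.

### B. SBCNs and Wiring Diagrams

**Definition 1.** A *wiring diagram* is a directed graph $D=(V,E)$, with loops allowed, whose nodes are split into a set $X$ of $n$ *state nodes* and a set $U$ of *inputs*. No arc enters an input. The inputs are $m$ *controls*, wired arbitrarily, and $s$ *switching bits*, each of which has an arc to every state node.

If $(p,v)\in E$, then $p$ is a *parent* of $v$ and $v$ is a *child* of $p$. Let $\mathrm{In}(v)$ be the set of parents of $v$. An SBCN on $D$ gives each node $p$ a value $y_p(t)\in\{0,1\}$, subject to

$$y_v(t+1)=f_v\big(y_{\mathrm{In}(v)}(t)\big),\qquad v\in X,\ t\ge0. \tag{1}$$

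A rule $f_v$ may ignore some of its arguments. Fixing the switching bits selects one of $z=2^s$ modes. Other values of $z$ are handled by repeating modes, and $s=0$ gives an ordinary BCN.

### C. Mean Cycles and Satisfiability

**Lemma 1** ([7, Theorem 3]). A Las Vegas algorithm finds an MMC of a directed graph with $e$ edges, no isolated vertices, and integer weights of magnitude at most $W$ in expected time $e\cdot\mathrm{polylog}(eW)$.

We use SETH [20] in its randomized form. It states that for every $\delta>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT with $\nu$ variables in time $O(2^{(1-\delta)\nu})$.

## III. Problem Formulation

Each state node has a cost function $g_v$ of its parents, with values in $\mathbb Z\cup\{\infty\}$. Infinite values express constraints. All $f_v$ and $g_v$ are given by Boolean circuits. A trajectory is *admissible* if it never incurs an infinite cost.

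**Problem 1.** Given an SBCN on $D$ and an initial state $y_X(0)=x_0$, find an input sequence whose trajectory is admissible and minimizes

$$J=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{v\in X}g_v\big(y_{\mathrm{In}(v)}(t)\big). \tag{2}$$

The optimum is denoted by $J^*$, with $J^*=\infty$ if no trajectory is admissible.

*Remark 1.* The diagram records the arguments of the costs as well as those of the rules. Any further cost term or constraint can be attached to an *observer*: a new state node with a constant rule and no children, whose parents include the arguments of the term. One observer that reads all other nodes gives the general problem of [5], with integer costs.

## IV. The Memory of a Wiring Diagram

### A. Relays and Schedules

**Definition 2.** A *relay* is a set $R\subseteq E$ such that at most one arc of $R$ leaves each node, and every state node with an outgoing arc in $R$ also has an incoming arc in $R$. The *balance* of $R$ at a node is its in-degree minus its out-degree in $R$. Two relays $R^+,R^-$ form a *balanced pair* if their balances agree at every node. The *gain* of the pair is $|R^+|-|R^-|$. The *memory* $\kappa(D)$ is the largest gain of a balanced pair.

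For a balanced pair, let $X^\pm$ be the set of state nodes with an outgoing arc in $R^\pm$. The two relays leave the same set $U'$ of inputs, so

$$|R^+|-|R^-|=|X^+|-|X^-|. \tag{3}$$

**Example 1.** Let $D$ consist of two internally disjoint paths of lengths $d_1>d_2$ from a control $u$ to a node $v$. The paths form a balanced pair of gain $d_1-d_2$. If all intermediate nodes copy their parents, a cost at $v$ can enforce $y_u(t+d_1-d_2)=y_u(t)$. A zero-cost trajectory then retains $d_1-d_2$ bits forever, although the diagram has no feedback.

The dual object specifies how long an algorithm keeps each variable and each equation.

**Definition 3.** A *schedule* consists of integers $\mathrm{lo}_p\le \mathrm{hi}_p$ for $p\in V$ and $a_v\le b_v$ for $v\in X$ such that

$$\mathrm{lo}_v\le a_v,\quad b_v\le \mathrm{hi}_v\qquad(v\in X),$$

$$\mathrm{lo}_p\le a_v+1,\quad b_v+1\le \mathrm{hi}_p\qquad((p,v)\in E).$$

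Its *width* is

$$\sum_{p\in V}(\mathrm{hi}_p-\mathrm{lo}_p)-\sum_{v\in X}(b_v-a_v). \tag{4}$$

### B. The Min–Max Formula

**Theorem 1.** The minimum width of a schedule equals $\kappa(D)$. A balanced pair of maximum gain, and a schedule of minimum width with all entries between $0$ and $4|V|$, can be computed in polynomial time.

*Proof.* Minimize (4) as a linear program. It is feasible: take every $\mathrm{hi}_p=1$ and all other entries 0. Assign nonnegative multipliers to its constraints as follows, where $e=(p,v)\in E$, $v\in X$ and $u\in U$.

| Constraint | Multiplier |
|---|---|
| $\mathrm{hi}_p-b_v\ge1$ | $\varphi^+_e$ |
| $a_v-\mathrm{lo}_p\ge-1$ | $\varphi^-_e$ |
| $\mathrm{hi}_v-b_v\ge0$ | $\rho^+_v$ |
| $a_v-\mathrm{lo}_v\ge0$ | $\rho^-_v$ |
| $b_v-a_v\ge0$ | $\gamma_v$ |
| $\mathrm{hi}_u-\mathrm{lo}_u\ge0$ | $\rho_u$ |

Write $\mathrm{in}^\pm$ and $\mathrm{out}^\pm$ for the sums of $\varphi^\pm$ over incoming and outgoing arcs. The dual maximizes $\sum_e(\varphi_e^+-\varphi_e^-)$ subject to

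$$\mathrm{out}^\pm(v)+\rho_v^\pm=1,\qquad \mathrm{in}^\pm(v)+\rho_v^\pm=1+\gamma_v,\qquad \mathrm{out}^\pm(u)+\rho_u=1 .$$

Eliminating $\rho$ and $\gamma$ leaves

$$\varphi^\pm\ge0,\quad \mathrm{out}^\pm\le1,\quad \mathrm{in}^+-\mathrm{out}^+=\mathrm{in}^--\mathrm{out}^-\ \text{on }V,\quad \mathrm{in}^\pm\ge\mathrm{out}^\pm\ \text{on }X. \tag{5}$$

The integral solutions of (5) are exactly the balanced pairs, and zero is a solution.

Every primal constraint bounds a difference of two variables. Hence the matrix is totally unimodular and the dual is a minimum-cost flow problem. Both programs have integral optima of equal value, computable in polynomial time.

Fix an optimal flow. By complementary slackness, the optimal schedules are the solutions of a system of difference constraints in at most $4|V|$ unknowns, with constants in $\{0,\pm1\}$. Its shortest-path solution has all entries in an interval of length $4|V|$. Adding one constant to all entries preserves feasibility and width. ∎

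**Proposition 1.**

1. The memory is at most the number of state nodes that have a child.
2. If $U=\emptyset$, the memory equals $\mathrm{cyc}(D)$, the largest number of nodes covered by disjoint directed cycles.
3. If an observer reads all other nodes, the memory is the largest number of other state nodes covered by a disjoint family of directed cycles and directed paths starting at inputs.
4. If the underlying undirected multigraph is a forest, the memory is 0.

*Proof.* Statement 1 follows from (3).

For 2, the balances of a relay are nonnegative and sum to zero. Relays are therefore exactly the unions of disjoint cycles, and we may take $R^-=\emptyset$.

For 3, choose one incoming arc of $R^+$ at each node of $X^+$. This covers $X^+$ by a family of the stated kind, so (3) gives the upper bound. Conversely, given such a family, extend each path to the observer to obtain $R^+$. Let $R^-$ join the first node of each path directly to the observer. The gain is the number of covered state nodes.

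For 4, a set of arcs in a forest is determined by its balances, as one sees by removing leaves. ∎

In particular, adding observers never raises $\kappa$ above the original number of state nodes.

## V. Solving IHOC on a Compressed Graph

### A. Sweeps

When there are many controls, we avoid enumerating them together by visiting the diagram in parts.

**Definition 4.** A *sweep* consists of sets $Z_1,\dots,Z_L\subseteq V$ and an index $i_v$ for each $v\in X$, with two properties. Each node $p$ lies in $Z_i$ exactly for the indices in a nonempty interval $\alpha_p\le i\le\beta_p$. Each state node satisfies $\{v\}\cup\mathrm{In}(v)\subseteq Z_{i_v}$. The *load* of the sweep is

$$w=\max_i\big(|Z_i|-|\{v\in X:i_v=i\}|\big).$$

The sweep with the single set $V$ has load $m+s$, so that $2^w=zM$.

Small separators give better sweeps. Suppose that, after the switching bits are deleted, $D$ has in-degree at most $\Delta$ and a path decomposition with bags of size at most $B$. Add to each bag the parents of its members and all switching bits. The bags containing a node still form an interval, because its original interval meets that of each child. This gives a sweep of load at most $(\Delta+1)B+s$. For bounded $\Delta$, recursive separation yields in polynomial time a load of $s+O(\log|V|)$ for bounded treewidth, and $s+O(\sqrt{|V|})$ in the planar case [21]. Both bounds allow any number of controls.

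### B. Construction of the Compressed Graph

Fix a sweep of load $w$ and a schedule from Theorem 1. Put $\Lambda=4|V|$.

A *variable* is a pair $(p,t)$ with $p\in V$ and $t\ge0$. For $v\in X$ and $t\ge1$, the *gate* $(v,t)$ is the equation $y_v(t)=f_v(y_{\mathrm{In}(v)}(t-1))$. Its output is the variable $(v,t)$ and its cost is $g_v(y_{\mathrm{In}(v)}(t-1))$.

We process these objects in stages $q=1,2,\dots$. The variable $(p,t)$ is *live* at stage $q$ if

$$L(t+\mathrm{lo}_p)+\alpha_p\le q\le L(t+\mathrm{hi}_p)+\beta_p .$$

The gate $(v,t)$ is *active* at stage $q$ if

$$L(t+a_v)+i_v\le q\le L(t+b_v)+i_v .$$

By Definitions 3 and 4, the output and all arguments of an active gate are live.

A *snapshot* at stage $q$ is an assignment to the live variables that satisfies the active gates and is consistent with $x_0$. An *interface* after stage $q$ is defined in the same way, using the variables live and the gates active at both $q$ and $q+1$. After stage 0 there is one empty interface, the *root*.

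**Lemma 2.** Each stage has at most $2^{\kappa+w}$ snapshots, and they can be listed in time $2^{\kappa+w}\cdot\mathrm{poly}$. If $L$ divides $q$, there are at most $2^\kappa$ interfaces after stage $q$.

*Proof.* Call a live variable *free* if it is neither fixed by $x_0$ nor the output of an active gate. Gates have distinct outputs and can be evaluated in increasing order of $t$. Thus snapshots correspond bijectively to assignments of the free variables.

To count these, first let $t$ range over all integers and omit the initial condition. Write $q=Lj+i$ with $1\le i\le L$. Node $p$ has $\mathrm{hi}_p-\mathrm{lo}_p+[p\in Z_i]$ live variables, and node $v$ has $b_v-a_v+[i_v=i]$ active gates. By (4), at most $\kappa+w$ variables are free.

Now restore the ranges of $t$ and the initial condition. The only remaining variables that lose their gate are the $(v,0)$, and these are fixed. So no new free variable appears.

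For the stages $Lj$ and $Lj+1$ together, the corresponding counts are $\mathrm{hi}_p-\mathrm{lo}_p$ and $b_v-a_v$. The same argument leaves at most $\kappa$ free variables. ∎

Each snapshot at stage $q$ whose active gates have finite costs becomes an edge. It runs from its restriction to an interface after stage $q-1$ to its restriction to an interface after stage $q$. Its weight is the total cost of the gates that first become active at stage $q$.

Put $q_0=L(\Lambda+1)$. Beyond stage $q_0$, the inequalities defining liveness and activity force $t\ge1$. The shift $t\mapsto t+1$ therefore identifies stage $q$ with stage $q+L$ for every $q>q_0$.

The *compressed graph* $H$ consists of the edges of stages $1,\dots,q_0+L$ and their endpoints. The interfaces after stage $q_0+L$ are identified, by the shift, with those after stage $q_0$.

### C. Algorithm Design

**Algorithm 1** (IHOC on the compressed graph).

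1. Compute a minimum-width schedule by Theorem 1.
2. Build $H$ and keep the part reachable from the root.
3. If this part has no cycle, return $J^*=\infty$.
4. Find a simple MMC, of mean $\mu^*$, and a simple path to it from the root.
5. Return $J^*=L\mu^*$ and the trajectory obtained by following the path and then repeating the cycle.

**Theorem 2.** Given a sweep of load $w$, Algorithm 1 solves Problem 1 exactly in expected time $2^{\kappa(D)+w}\cdot\mathrm{poly}$. In particular, expected time $zM\,2^{\kappa(D)}\cdot\mathrm{poly}$ always suffices. If $J^*<\infty$, the optimal trajectory it returns is eventually periodic with period at most $2^{\kappa(D)}$. A static state-feedback law that is optimal from $x_0$ can be tabulated within the same time.

*Proof.* An admissible trajectory restricts to a snapshot at every stage, and so gives an infinite walk from the root.

Conversely, an infinite walk unrolls into a sequence of snapshots in which consecutive members agree on their common variables. Each variable is live during a nonempty interval of stages, so it receives a single value. Each gate is active at some stage, so it is satisfied and has finite cost. The walk thus defines an admissible trajectory from $x_0$.

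The first $LT$ edges charge the gates $(v,t)$ with $t+a_v\le T-1$. The sum in (2) charges those with $t\le T$. These sets differ in at most $n(\Lambda+1)$ gates, so the two totals differ by an amount bounded independently of $T$.

As in [5, Theorem 1], a finite walk decomposes into cycles and one simple path. Hence every admissible trajectory has $J\ge L\mu^*$, and the returned trajectory attains this value.

Every cycle of $H$ visits the identified layer once in $L$ edges. By Lemma 2, that layer has at most $2^\kappa$ vertices. The period is therefore at most $2^\kappa$, and the transient lasts at most $2^\kappa+O(|V|)$ time steps.

For the feedback law we follow [5, Theorem 2]. One period is a closed walk of mean $J^*$ in the ordinary state transition graph. Decompose it into simple cycles. All are reachable, so all have mean at least $J^*$, and hence exactly $J^*$. Take one of them and extract from the trajectory a simple path that ends at its first vertex on that cycle. Record the action used at each state of the path and the cycle.

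Finally, $H$ has at most $L(\Lambda+2)2^{\kappa+w}$ edges, whose weights have polynomial bit length. Lemmas 1 and 2 give the running time. ∎

*Remark 2.* Karp's algorithm in step 4 gives a deterministic method for real costs, using $4^{\kappa+w}\cdot\mathrm{poly}$ operations. Time-delayed networks, mentioned as an unlikely extension in [5], are covered by replacing each delay with a chain of copying nodes. The memory is then that of the expanded diagram.

## VI. A Lower Bound for Each Diagram

We turn a balanced pair into a storage device. A few switching bits then run a program that reads the stored bits and tests a formula on them.

### A. Reserving a Register

**Lemma 3.** Suppose that $1\le\ell\le\kappa(D)$ and $3\ell+1<s$. In polynomial time one can find a set $K$ of $\ell$ state nodes, each having a child, a set of $\ell+1$ *reserved* switching bits, and a balanced pair of gain at least

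$$\Big(1-\frac{3\ell+1}{s}\Big)\kappa(D)-\ell ,$$

such that no arc of the pair leaves $K$ or a reserved bit.

*Proof.* Put $s'=s-3\ell-1$. Multiply an optimal solution of (5) by $s'/s$. For each sign and each state node, redistribute the flow it receives from switching bits equally among the first $s'$ bits. Each of these bits then has outflow at most 1, and the same outflow for both signs.

This is a solution of (5) of value $(s'/s)\kappa(D)$ in the diagram with only $s'$ switching bits. By integrality, Theorem 1 finds a balanced pair of at least this gain in that diagram.

Choose $K$ by Proposition 1(1). For each arc $(v,v')$ of either relay with $v\in K$, take an unused switching bit $\sigma$. Replace $(v,v')$ by $(\sigma,v')$ in that relay, and add $(\sigma,v)$ to the other relay. In both relays the balance rises by one at $v$, falls by one at $\sigma$, and is unchanged elsewhere. So they remain a balanced pair.

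The gain falls by one if the replaced arc was in $R^+$, and rises by one otherwise. In total it falls by at most $\ell$. At most $2\ell$ further bits are used, which leaves $\ell+1$ to reserve. ∎

### B. Storing and Reading Bits

Fix a balanced pair of gain $d\ge1$. Attach to each state node as many *checks* as its balance, and let $Q$ be the set of all checks.

For each sign, distribute the arcs of $R^\pm$ entering a state node $v$ as follows. Give one to $v$ itself if $v\in X^\pm$, and give one to each check attached to $v$. This uses every arc exactly once. Taking tails gives bijections

$$p^\pm:X^\pm\cup Q\longrightarrow X^\pm\cup U'.$$

In particular, $|Q|=|U'|$.

A *code* of length $T$ selects, for each $0\le t<T$ and each $a\in X^+\cup X^-\cup Q$, one of the rules

$$y_a(t+1)=y_{p^+(a)}(t),\qquad y_a(t+1)=y_{p^-(a)}(t),\qquad y_a(t+1)=y_{p^+(a)}(t)+y_{p^-(a)}(t), \tag{6}$$

among those that are defined. Addition is in $\mathbb F_2$.

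A *run* of the code is specified by the values $y_v(0)$ for $v\in X^+$ and $y_u(t)$ for $u\in U'$, $0\le t<T$. The nodes of $X^-\setminus X^+$ start at 0. The run is *valid* if every check is 0 at times $1,\dots,T$.

**Lemma 4.** In time polynomial in $|V|+T$ one can compute a code and nodes $v_1,\dots,v_d\in X^+$ such that, with $\xi_i=y_{v_i}(0)$, the following hold.

1. The valid runs form a vector space of dimension $|X^+|$.
2. The vector $(\xi_1,\dots,\xi_d)$ takes every value in $\mathbb F_2^d$ on valid runs.
3. For each $t\le T$, each $\xi_i$ agrees on valid runs with a linear combination of the values $y_v(t)$, $v\in X^+$.

*Proof.* Let $\Omega$ be the vector space of the data specifying a run. Every value in (6) is a linear form on $\Omega$. Let $Y_0\subseteq\Omega^*$ be the span of the forms $y_v(0)$.

We maintain two indexed families $F^+$ and $F^-$ of forms. Initially $F^\pm$ consists of the $y_v(0)$, $v\in X^\pm$, and all input forms. The invariant is

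$$\operatorname{span}F^+=\Omega^*,\qquad Y_0+\operatorname{span}F^-=\Omega^*. \tag{7}$$

It holds initially. Process the pairs $(a,t)$ in increasing order of $t$. For each sign for which $p^\pm(a)$ is defined, replace the member $y_{p^\pm(a)}(t)$ of $F^\pm$ by $y_a(t+1)$. That member is still present because $p^\pm$ is a bijection.

We must choose the rule so that (7) survives. If only one sign is involved, copying suffices. Otherwise, call the two removed forms $\phi^+$ and $\phi^-$. Let $S^+$ and $S^-$ be the two spaces in (7) after the removal.

If one of these spaces is still $\Omega^*$, copy the form removed from the other. If not, each $S^\pm$ is a hyperplane missing $\phi^\pm$, and we need a form outside both:

- If $\phi^+\notin S^-$, take $\phi^+$.
- Otherwise, if $\phi^-\notin S^+$, take $\phi^-$.
- Otherwise $\phi^+\in S^-$ and $\phi^-\in S^+$, so $\phi^++\phi^-$ lies outside both.

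This is the exchange step of [18]. All tests are made by Gaussian elimination.

After $t$ time steps, $F^\pm$ consists of the $y_v(t)$ with $v\in X^\pm$, the checks at times $1,\dots,t$, and the inputs at times $t,\dots,T-1$.

The family $F^+$ has $\dim\Omega$ members, so it is a basis. Thus the $T|Q|=T|U'|$ check forms are independent, which proves 1.

By (7), each $y_v(0)$ is a combination of the members of $F^+$ after $t$ steps. The inputs at times $t$ and later have coefficient zero, since no other form in this identity depends on them. The checks vanish on valid runs. This proves 3 for every choice of the $v_i$.

Finally, restrict the second identity in (7), taken at time $T$, to valid runs. Then $Y_0$ and $|X^-|$ further forms span a space of dimension $|X^+|$. By (3), at least $d$ of the forms $y_v(0)$, $v\in X^+$, are independent on valid runs. Choosing $d$ of them proves 2. ∎

The combination in statement 3 may involve many nodes, whereas our program will inspect only one stored value per step. The next lemma resolves this.

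**Lemma 5.** Given $i\le d$ and $0\le t_0\le T-n$, one can compute in polynomial time nodes $r_t\in X^+$ and coefficients $\lambda_t\in\mathbb F_2$ such that every valid run satisfies

$$\xi_i=\sum_{t=t_0}^{t_0+n-1}\lambda_t\,y_{r_t}(t).$$

*Proof.* Consider all forms on the space of valid runs, and choose the $r_t$ in order. If $\xi_i$ is not yet in the span of the chosen forms, Lemma 4(3) supplies a node $r_t$ whose current form lies outside that span. Otherwise choose any $r_t\in X^+$. The dimension is at most $n$ by Lemma 4(1), so the span contains $\xi_i$ after $n$ choices. ∎

### C. The Reduction

**Theorem 3.** For every $k\ge3$ there is a constant $c$ with the following property. Let $D$ be any wiring diagram with $n\ge2$ and $s\ge1$. Let $\Psi$ be a $k$-CNF formula with $\nu$ variables, where

$$1\le\nu\le\Big(1-\frac{c\log n}{s}\Big)\kappa(D)-c\log n. \tag{8}$$

In deterministic polynomial time one can construct an instance of Problem 1 on $D$ with $J^*=0$ if $\Psi$ is satisfiable and $J^*\ge n^{-c}$ otherwise. All costs $g_v$ take values in $\{0,1\}$. In each mode, every rule is affine over $\mathbb F_2$ in at most two variables.

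*Proof.* We may assume that $\Psi$ has $\Gamma\ge1$ distinct clauses, each with exactly $k$ literals, repetitions allowed. Since $\nu\le\kappa(D)\le n$, we have $\Gamma\le(2n)^k$.

Put $T=nk\Gamma$. Let $P$ be the least power of two with $P\ge n+T$, and put $\ell=\log P+2$. Choose $c=c(k)$ so that $3\ell+1<c\log n$ in all cases.

By (8), Lemma 3 applies and gives a balanced pair of gain at least $\nu$. Apply Lemma 4 to this pair, and identify the variables of $\Psi$ with $\xi_1,\dots,\xi_\nu$.

We describe the rules together with certain tests, each assigned to a state node. The cost $g_v$ is 1 if a test assigned to $v$ fails, and 0 otherwise. A state node for which no rule is specified is set to 0. We take $x_0=0$.

*The register.* The nodes of $K$ hold a clock in $\{0,\dots,P-1\}$, a parity bit and a flag. Of the reserved switching bits, $\ell$ *announce* the contents of this register. The last is an auxiliary bit $\eta$.

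At every step and for every $v\in K$, one child of $v$ tests that $y_v$ equals its announced value. The next contents of the register are computed from the announcement and $\eta$ alone. If the announced clock is $\tau$, the next clock is $\tau+1 \bmod P$. The value $\tau$ also selects one of the following phases.

*Loading, $0\le\tau<n$.* The parity and the flag are cleared. Each $v\in X^+$ copies $p^+(v)$, with the exception below.

Since $p^+$ is injective, it splits $X^+$ into cycles and into paths fed by distinct inputs. List the nodes on the cycles as $o_0,o_1,\dots$. If $o_\tau$ exists, the node $(p^+)^{n-1-\tau}(o_\tau)$ takes the value $\eta$ instead of copying.

This value reaches $o_\tau$ at the end of the phase. It is not overwritten on the way, because $p^+$ permutes the cycle nodes. The paths contain at most $n$ state nodes and are filled by their inputs. Hence any vector can be loaded into $X^+$. Whatever the inputs, all state nodes outside $X^+\cup K$ are 0 at the end of the phase.

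*Verification, $\tau=n+t$ with $0\le t<T$.* The nodes of $X^+\cup X^-$ execute step $t$ of the code. For each check $a$, the node to which it is attached tests that the right-hand side of its rule in (6) is 0.

The phase is divided into $k\Gamma$ blocks of $n$ steps, one for each literal occurrence, in clause order. In the block of a literal on $\xi_i$, use the data of Lemma 5. A child of $r_t$ tests that $\eta=y_{r_t}(t)$, and $\lambda_t\eta$ is added to the parity. The flag keeps its value within the block.

At the last step of a block, the updated parity is taken as the value of $\xi_i$. The flag is raised if this value makes the literal true, and the parity is cleared. At the last step of a clause, a fixed state node tests that the updated flag is raised, and the flag is cleared.

*Idle, $\tau\ge n+T$.* Only the clock and the register tests operate.

Every rule and every test uses only parents of its node, because the switching bits are parents of all state nodes. The rules do not conflict, because $K$ is disjoint from $X^+\cup X^-$. The reserved bits are not in $U'$, so they can be chosen independently of the run. They take polynomially many values, so the circuits have polynomial size. In a fixed mode each rule has the stated affine form.

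Suppose that $\Psi$ is satisfiable. By Lemma 4(2), some valid run stores a satisfying assignment. Announce the register truthfully, load the initial state of this run, supply its inputs, and report each requested value truthfully through $\eta$. Every test passes. Repeating this round of $P$ steps gives $J^*=0$.

Conversely, suppose that some trajectory has $2P$ consecutive steps of cost zero. All announcements in these steps are true. The clock therefore advances correctly, and the steps contain a complete round beginning at $\tau=0$.

The verification phase of that round is a run of the code, and it is valid because all checks pass. All reported values are true, so Lemma 5 shows that every block computes the actual value of its variable $\xi_i$. The clause tests then show that $(\xi_1,\dots,\xi_\nu)$ satisfies $\Psi$.

Thus, if $\Psi$ is unsatisfiable, every $2P$ consecutive steps cost at least 1. Hence $J^*\ge1/(2P)\ge n^{-c}$. ∎

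### D. Optimality of the Exponent

Theorem 3 applies to individual diagrams. An asymptotic lower bound also requires that suitable diagrams can be found for formulas of all sizes.

**Definition 5.** A sequence of diagrams $D_1,D_2,\dots$ with memories $\kappa_1<\kappa_2<\cdots$ is *regular* if $\kappa_{i+1}/\kappa_i\to1$ and an algorithm writes down $D_i$ in time $2^{o(\kappa_i)}$.

**Theorem 4.** Assume SETH. For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for every regular sequence with $z_i\ge n_i^{\,C}$. No bounded-error algorithm decides whether $J^*=0$ for all instances on these diagrams in time $2^{(1-\varepsilon)\kappa_i}\cdot\mathrm{poly}$.

*Proof.* Take $k\ge3$ from SETH for $\delta=\varepsilon/2$. Let $c$ be the constant of Theorem 3, and put $C=4c/\varepsilon$. Then $c\log n_i/s_i\le\varepsilon/4$.

Regularity gives $\log|V_i|=o(\kappa_i)$. For large $i$, the right-hand side of (8) is therefore at least $(1-3\varepsilon/8)\kappa_i$.

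Given a formula with a large number $\nu$ of variables, generate diagrams until $(1-3\varepsilon/8)\kappa_i\ge\nu$. By regularity,

$$\kappa_i=\frac{(1+o(1))\,\nu}{1-3\varepsilon/8}.$$

This search and the reduction take time $2^{o(\nu)}$. Since $(1-\varepsilon)/(1-3\varepsilon/8)\le1-5\varepsilon/8$, the supposed algorithm would decide $k$-SAT in time $2^{(1-5\varepsilon/8+o(1))\nu}$. This contradicts the choice of $k$. ∎

Theorems 2 and 4 combine as follows.

**Corollary 1.** Consider a regular sequence with $s_i/\log n_i\to\infty$, supplied with sweeps of load $o(\kappa_i)$. Problem 1 on these diagrams is solvable in expected time $2^{(1+o(1))\kappa_i}\cdot\mathrm{poly}$. Under SETH, it is not solvable in time $2^{(1-\varepsilon)\kappa_i}\cdot\mathrm{poly}$ for any $\varepsilon>0$.

The load condition holds whenever $m+s=o(\kappa)$. It also holds, for any number of controls, if the diagram without its switching bits is planar of bounded in-degree and $s+\sqrt{|V|}=o(\kappa)$.

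*Remark 3.* The gap in Theorem 3 extends Theorem 4 to every multiplicative approximation of $J^*$, and to additive approximation with error below $n^{-c}/2$.

*Remark 4.* Some condition on the number of modes is necessary. Take $n$ nodes with loops, one switching bit and no other arcs. Then $\kappa=n$. However, nodes with the same two rules and the same initial value always agree, so at most $2^{32}$ states are reachable.

The load cannot be dropped from Theorem 2 either, unless NP has randomized polynomial-time algorithms. If each state node reads three controls and has no child, then $\kappa=0$, while Problem 1 contains 3-SAT.

## VII. Comparison with Existing Methods

**Table I.** Bounds for IHOC with integer costs, omitting polynomial factors.

| Method | Time | Scope |
|---|---|---|
| State graph and Karp's algorithm [5] | $zMN^2$ | All diagrams |
| State graph and Lemma 1 [5], [7] | $zMN$ | All diagrams |
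| Theorem 2, single-set sweep | $zMN^{\kappa/n}$ | All diagrams |
| Theorem 2 | $2^wN^{\kappa/n}$ | Given a sweep of load $w$ |
| Theorem 4 | $N^{(1-\varepsilon)\kappa/n}$ is impossible | SETH, regular families, $z\ge n^{C(\varepsilon)}$ |

The method of [5] visits only reachable states, and it may be faster on a particular network with few of them. Running both methods in parallel keeps both advantages. Example 2 below shows that the compressed graph can be exponentially smaller than the reachable one.

Schedules with $a_v=b_v$ are essentially retimings in which negative register counts are allowed [16]. They do not suffice for Theorem 1. Consider a node $p_0$ with a loop, a path $p_0,p_1,\dots,p_d$ with $d\ge2$, and an arc $(p_0,p_d)$. Proposition 1(2) gives $\kappa=1$. If $a=b$, then

$$\mathrm{hi}_{p_0}-\mathrm{lo}_{p_0}\ge a_{p_1}-a_{p_d},\qquad \mathrm{hi}_{p_j}-\mathrm{lo}_{p_j}\ge a_{p_{j+1}}+1-a_{p_j}\quad(0<j<d).$$

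Summing shows that the width is at least $d-1$. Keeping gates active over several stages accounts for the dependencies among stored values and removes this excess.

## VIII. Examples

**Example 2 (a cascade of 1000 nodes).** Take the chain $u\to1\to\cdots\to n$, with one control, no switching, and loops at $h$ of its state nodes. The loops, paired with the empty relay, give $\kappa\ge h$. The schedule

$$\mathrm{lo}_u=\mathrm{hi}_u=0,\qquad \mathrm{lo}_j=a_j=b_j=-j,\qquad \mathrm{hi}_j=-j+[\,j\text{ has a loop}\,]$$

has width $h$. Thus $\kappa=h$.

If each node computes the parity of its parents, the controllability matrix is triangular with unit diagonal, and all $2^n$ states are reachable. For $n=1000$ and $h=10$, the state graph then has $2^{1000}$ vertices. For any rules and costs on this diagram, $H$ has at most $4006\cdot2^{11}<10^7$ edges.

Now add one switching bit $\sigma$. The path $\sigma\to1\to\cdots\to n$ and the arc $(\sigma,n)$ form a balanced pair of gain $n-1$. With a sufficiently large polynomial number of modes, the same cascade cannot be solved in time $N^{1-\varepsilon}\cdot\mathrm{poly}$ under SETH.

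**Example 3 (modular networks).** Fix a diagram $D_0$ with $n_0$ nodes, no inputs and at least one directed cycle. Replace each node by a module of $B$ Boolean nodes, and each arc by all $B^2$ arcs between the corresponding modules. Add $\lceil\log^2B\rceil$ switching bits.

Copying a cycle family $B$ times gives $\kappa\ge B\,\mathrm{cyc}(D_0)$. Copying a schedule of $D_0$ from Theorem 1, with $\mathrm{lo}=0$ and $\mathrm{hi}=4n_0+1$ for the switching bits, gives $\kappa\le B\,\mathrm{cyc}(D_0)+O(\log^2B)$. Increasing $B$ adds a disjoint copy of the cycle family, so the memories increase strictly and the sequence is regular.

By Corollary 1, under SETH the optimal degree in $N$ for this family is exactly $\mathrm{cyc}(D_0)/n_0$. If every node of $D_0$ has a loop, this degree is 1. No divide-and-conquer method can then lower it in the worst case, however the modules are connected.

## IX. Conclusion

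The number of states in average-cost control can always be replaced by $2^\kappa$, where $\kappa$ is computed from the wiring diagram by one minimum-cost flow. The two sides of the min–max formula give the two bounds: a schedule compresses the state graph, and a balanced pair stores a satisfiability instance. Under SETH, the exponent is optimal on every regular family with enough modes and sweeps of small load.

The exact exponent remains open in two regimes. One is that of few modes, where Remark 4 shows that $\kappa$ can overestimate the difficulty. The other has many controls and no small separators, where the optimization within a single time step can dominate.
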